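# One cut is enough: a short optimality proof for persistent checkpointing of heterogeneous chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beaumont, Eyraud-Dubois, Herrmann, Joly and Shilova gave a dynamic program for the fastest memory persistent back-propagation through a heterogeneous chain. We prove its optimality by a short counting argument, applied to an arbitrary persistent sequence that is never rearranged. The original proof takes for granted that nothing is computed to the left of a pending checkpoint. If this is part of the meaning of persistency, our proof covers all parameter values. The same proof does without it when gradients are no larger than the corresponding activations, as in neural networks. An example with three stages shows that the recurrence is false if neither is assumed.

## 1 Introduction

Back-propagation needs the activations of the forward phase, and these often exceed the memory of the device. Checkpointing keeps some of them and recomputes the others. For chains whose stages have arbitrary durations and sizes, Theorem 1 of Beaumont et al. [1] expresses the best time of a *memory persistent* sequence by a recurrence on intervals of stages.

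The proof in [1] is structural. It treats chains of one stage, and then each of the two possible first operations, arguing that an optimal sequence is assembled from consecutive solutions of smaller problems. This needs the fact that the work on the two sides of a checkpoint is not interleaved, which is asserted there without proof. To justify it along those lines, one must reorder the sequence and check validity, persistency and memory usage again.

The contribution of this paper is a proof that needs no description of optimal sequences. We write the initialization and both branches of the recurrence as one minimum over *cuts*. The first value that a sequence stores is a cut. It sorts the operations into three sets, and each set pays for one of the three terms of the recurrence. These sets need not be consecutive in time, nor valid sequences on their own, so no exchange argument is required.

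Section 3 recalls the model, and Section 4.1 makes persistency precise. The whole proof is in Section 4.2 and uses no outside result.

## 2 Related Work

Splitting a chain at its first checkpoint is a classical idea in Automatic Differentiation. It was used by Griewank and Walther for identical stages [3], and by Walther for unequal durations [5]. Checkpoint persistence comes from the same literature [4]. Gruslys et al. [6] give recurrences that mix two kinds of saved states, with the empty chain as a base case. Related recurrences appear in [7, 8], and Rockmate [9] extends the program of [1] to several saving options per stage.

The closest proof is that of [1], and we know of no simpler one. That report has a journal version [2], whose text we were not able to consult. The model, the recurrence, the sequences that attain it and the choice of the first stored value are all taken from these works. Our own part is the counting argument for the lower bound, together with the examples of Section 4.1.

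## 3 Modeling and Problem Formulation

We use the model of [1]. Stage $\ell$ has an output $a^\ell$, a complete record $\bar a^\ell$ and a gradient $\delta^\ell$, of sizes $\omega_a^\ell$, $\omega_{\bar a}^\ell$ and $\omega_\delta^\ell$. The record contains the output, so $\omega_{\bar a}^\ell\ge\omega_a^\ell$. We call $a^\ell$ and $\bar a^\ell$ the *values of index $\ell$*. Stage $\ell$ has four operations.

| Operation | Needs | Creates | Erases | Time | Overhead |
|---|---|---|---|---|---|
| $F_{all}^\ell$ | $a^{\ell-1}$ or $\bar a^{\ell-1}$ | $\bar a^\ell$ | nothing | $u_f^\ell$ | $o_f^\ell$ |
| $F_{ck}^\ell$ | $a^{\ell-1}$ or $\bar a^{\ell-1}$ | $a^\ell$ | nothing | $u_f^\ell$ | $o_f^\ell$ |
| $F_\varnothing^\ell$ | $a^{\ell-1}$ | $a^\ell$ | $a^{\ell-1}$ | $u_f^\ell$ | $o_f^\ell$ |
| $B^\ell$ | $\delta^\ell$, $\bar a^\ell$, and $a^{\ell-1}$ or $\bar a^{\ell-1}$ | $\delta^{\ell-1}$ | $\delta^\ell$, $\bar a^\ell$, and $a^{\ell-1}$ if used | $u_b^\ell$ | $o_b^\ell$ |

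All parameters are nonnegative. The *memory usage* of an operation is its overhead, plus the size of the data it finds in memory, plus the size of its output if it is a forward operation. As in the formulas of [1], the space for the output of $B^\ell$ is part of $o_b^\ell$.

A *valid sequence* for the chain $[s,t]$ starts with $a^{s-1}$ and $\delta^t$ in memory, finds in memory what each operation needs, and ends with $B^s$. There is one gradient in memory between any two operations, so $B^t,\dots,B^s$ are executed once each, in this order. The sequence *fits in $m$* if every operation has usage at most $m$, not counting the input $a^{s-1}$. Its time is the sum of the times of its operations.

## 4 Optimality of the Checkpointing Algorithm

### 4.1 The Meaning of Memory Persistency

A copy of a value is *transient* if it is erased by an $F_\varnothing$ operation immediately after its creation. Otherwise it is *stored*, or checkpointed. The input of the chain is stored. Consider two properties of a sequence.

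- **(P1)** A stored $a^{\ell-1}$ or $\bar a^\ell$ stays in memory until $B^\ell$ has been executed.
- **(P2)** While a stored $a^k$ waits for $B^{k+1}$, no operation of a stage $\ell\le k$ is executed.

Persistency is defined by (P1) in [1], and the proof given there also uses (P2). We treat both readings. The next two examples explain the form of our statement and are not used in its proof.

**Example 1: for arbitrary sizes, (P2) is a real restriction.** Take the chain $[1,3]$ and $m=2$, with
$$\omega_{\bar a}^1=\omega_\delta^1=o_f^1=o_b^2=u_f^2=1,\qquad o_b^3=2,$$
and all other parameters zero. The sequence
$$F_{ck}^1,\ F_{all}^2,\ F_{all}^3,\ B^3,\ F_{all}^1,\ B^2,\ B^1$$
satisfies (P1), has usages $1,0,0,2,2,2,2$, and takes time $1$.

Every sequence that fits must run $F_{all}^1$ between $B^3$ and $B^2$. Indeed, $B^3$ leaves no room for $\bar a^1$, and creating $\bar a^1$ next to $\delta^1$ has usage $3$. Under (P1) and (P2), $F_{all}^2$ therefore cannot precede $B^3$, since its input would be a stored $a^1$. Stage 2 is then run forward both before and after $B^3$, and the time is at least $2$.

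**Example 2: (P1) must cover every value left in memory.** Requiring it only for the inputs of $F_{ck}$ and $F_{all}$ gives a different problem, even when $\omega_\delta=\omega_a$. Take the chain $[1,4]$ and $m=10$. Let $a^\ell,\bar a^\ell,\delta^\ell$ have size $\ell$ for $\ell\le3$ and size $0$ for $\ell=4$. Let the nonzero overheads be $o_f^1=7$, $o_b^2=1$, $o_b^3=2$ and $o_b^4=6$. The sequence
$$F_{ck}^1,F_\varnothing^2,F_{ck}^1,F_\varnothing^3,F_{all}^4,B^4,F_\varnothing^2,F_{all}^3,B^3,F_{all}^1,F_{all}^2,B^2,B^1$$
fits and meets this weaker requirement.

No sequence satisfying (P1) fits. During $B^4$ there is no room for a value of index 2, and a value of index 1 would remain during $B^3$, which has no room for it. Stage 1 must thus be run next to $\delta^3$, with usage at least $11$.

### 4.2 Optimal Persistent Sequences

The memory thresholds of [1] are
$$m_\varnothing^{s,t}=\omega_\delta^t+\max\Big\{\omega_a^s+o_f^s,\ \max_{s<j<t}\big(\omega_a^{j-1}+\omega_a^j+o_f^j\big)\Big\},$$
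$$m_{all}^{s,t}=\max\big\{\omega_\delta^t+\omega_{\bar a}^s+o_f^s,\ \ \omega_\delta^s+\omega_{\bar a}^s+o_b^s\big\}.$$

A *cut* of $[s,t]$ is one of the values $x\in\{\bar a^s,a^s,a^{s+1},\dots,a^{t-1}\}$. We write $k$ for its index and $|x|$ for its size. The cut $\bar a^s$ is *allowed* if $m\ge m_{all}^{s,t}$, and the other cuts are allowed if $m\ge m_\varnothing^{s,t}$.

Set $C(t+1,t,m)=0$. For $s\le t$, with $\min\emptyset=\infty$, set
$$C(s,t,m)=\min_{x\text{ allowed}}\Big\{\sum_{j=s}^k u_f^j+C(k+1,t,m-|x|)+R_x\Big\},\qquad R_x=\begin{cases}u_b^s&\text{if }x=\bar a^s,\\ C(s,k,m)&\text{if }x=a^k.\end{cases}\tag{1}$$

This is exactly the recurrence of [1, Theorem 1]. The cut $\bar a^s$ gives its term $C_{all}(s,t,m)$, and the cut $a^k$ gives its term $C_{ck}(s,k+1,t,m)$. For $s=t$ the only cut is $\bar a^s$, which gives its initialization.

**Theorem 1.** *For all parameter values, $C(s,t,m)$ is the least time of a valid sequence for $[s,t]$ that fits in $m$ and satisfies (P1) and (P2), or $\infty$ if there is none. If $\omega_\delta^\ell\le\omega_a^\ell$ for all $\ell$, the same holds with (P1) alone.*

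A gradient has the shape of its activation, so actual networks have $\omega_\delta^\ell=\omega_a^\ell$, as noted in [1]. By Example 1, the size condition cannot be omitted from the second sentence.

**Proof.**

*Upper bound.* If (1) is finite, take a minimizing cut and define $\sigma(s,t,m)$ as
$$F_{all}^s,\ \sigma(s+1,t,m-|x|),\ B^s\qquad\text{or}\qquad F_{ck}^s,F_\varnothing^{s+1},\dots,F_\varnothing^k,\ \sigma(k+1,t,m-|x|),\ \sigma(s,k,m),$$
according to whether $x=\bar a^s$ or $x=a^k$. The empty chain gets the empty sequence.

By induction, $\sigma(s,t,m)$ is valid from either input $a^{s-1}$ or $\bar a^{s-1}$, uses only stages $s,\dots,t$, and satisfies (P1) and (P2). Its net effect is to replace $\delta^t$ by $\delta^{s-1}$, and to erase the input at the last step if that input is $a^{s-1}$. Hence the first recursive call runs with $x$ as the only additional value in memory, and the second with none. The thresholds bound the usage of the operations written explicitly. So the sequence fits in $m$, and its time is (1).

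*Lower bound.* Fix any sequence as in the theorem. For an interval $[s,t]$ of its stages, call $\bar a^s,\dots,\bar a^t$ and $a^s,\dots,a^{t-1}$ the *inner values*. If an operation finds the gradient $\delta^g$ in memory, define its *load on $[s,t]$* as
$$\text{overhead}\ +\ \text{size of the inner values present (output included)}\ +\ \omega_\delta^{\min(g,t)}.$$
On the whole chain, the load is at most the memory usage without the input. It is therefore enough to prove the following claim and apply it at the start of the sequence.

> **Claim.** Consider an instant before $B^t$ at which no inner value of $[s,t]$ is in memory. Let $W$ be the set of operations of stages $s,\dots,t$ executed from that instant up to and including $B^s$. If they all have load at most $m$ on $[s,t]$, then their total time is at least $C(s,t,m)$.

We use induction on $t-s$. Since $B^t$ needs $\bar a^t$, a stored inner value is created between the given instant and $B^t$. Let $x$ be the first one, and let $k$ be its index. The earlier inner values were transient, so just after its creation $x$ is the only inner value in memory. Moreover $x$ is a cut, because an $F_{all}^k$ with $k>s$ would have an earlier stored inner value as its input.

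Sort the operations of $W$ into three sets.

1. *The operations up to and including the creation of $x$.* No inner value was available at first, so they include a forward operation of each stage $s,\dots,k$. They take at least $\sum_{j=s}^k u_f^j$.

2. *The later operations of stages above $k$.* They take at least $C(k+1,t,m-|x|)$. This is trivial if $k=t$. Otherwise, by (P1), $x$ stays in memory through $B^{k+1}$, and it is inner to $[s,t]$ but not to $[k+1,t]$. Up to and including $B^{k+1}$, their loads on $[k+1,t]$ are thus at most $m-|x|$, and induction applies.

3. *The later operations of stages at most $k$.* They take at least $R_x$. If $x=\bar a^s$, this holds because they include $B^s$. If $x=a^k$, it follows by induction, because their loads on $[s,k]$ do not exceed their loads on $[s,t]$. Indeed, after $B^{k+1}$ the two loads have the same gradient term. Before $B^{k+1}$, there is no such operation under (P2). Without (P2), passing from $[s,t]$ to $[s,k]$ removes $x$ from the load and adds at most $\omega_\delta^k\le\omega_a^k=|x|$.

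These are the three terms of (1), so it remains to see that $x$ is allowed. If $x=\bar a^s$, the loads of the operation that creates $x$ and of $B^s$ give $m\ge m_{all}^{s,t}$. Otherwise, to reach $\bar a^t$, each stage $j$ with $s\le j<t$ is run forward in $W$ before $B^t$. Its output is an inner value of size at least $\omega_a^j$, and for $j>s$ its input is an inner value of size at least $\omega_a^{j-1}$. The loads of these operations give $m\ge m_\varnothing^{s,t}$. ∎

For a network with $L$ stages, a loss stage $L+1$ and total memory $M$, the sequence $\sigma(1,L+1,M-\omega_a^0)$ is therefore an optimal persistent sequence whenever one fits.

## 5 Conclusion

The recurrence of [1] is a single minimum of three terms, and the first value that a persistent sequence stores divides its work into three sets that pay for them. This gives optimality without putting sequences into a normal form. It also shows why interleaving is useless in actual networks: a checkpoint $a^k$ already occupies the space that $\delta^k$ will need, so working to its left ahead of time saves no memory.
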